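# Chvátal–Gomory Cuts and Conditional Limits on Separation for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(p,q)$ inequalities are a large family of cutting planes for the *Simple Plant Location Problem* (SPLP). Some of their subfamilies have been made tractable by embedding them in larger families that can be separated in polynomial time. We ask whether this can be done for the whole family.

We first prove a universality theorem. Every bounded integer program is the image of a face of an SPLP relaxation, of size polynomial in the input and in a parameter $K$. On this face, each Chvátal–Gomory cut that rounds by at most $1-1/K$ is implied by one facet-defining $(p,q)$ inequality. We then show that no family of valid inequalities containing these facets can be separated in polynomial time, unless the closest vector problem in dimension $d$ with gap $50d$ is polynomially solvable. If learning parity with low noise is hard, the same conclusion holds already for $q=2$. Under that assumption, there are also random metric instances on which the $(p,2)$ inequalities close the whole integrality gap, while no polynomial-time lower bound closes any of it. Finally, the $(p,q)$ bound can be matched in polynomial time up to any fixed relative error.

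**Keywords:** facility location; separation; Chvátal–Gomory cuts; computational complexity

## 1 Introduction

In the *Simple Plant Location Problem* (SPLP), one opens a subset of a set $I$ of $m$ facilities and serves each member of a set $J$ of $n$ clients from an open facility. Opening $i$ costs $f_i$, and serving $j$ from $i$ costs $c_{ij}$. We take all costs to be non-negative integers. The standard formulation, due to Balinski [4], is

$$\begin{array}{llr}
\min & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i & (1)\\
\text{s.t.} & \sum_{i\in I}x_{ij}=1\quad (j\in J) & (2)\\
& x_{ij}\le y_i\quad (i\in I,\ j\in J) & (3)\\
& (x,y)\in\{0,1\}^{mn+m}. & (4)
\end{array}$$

Many of the known cutting planes for this formulation are special cases or extensions of the $(p,q)$ inequalities of Aardal [1]. Each such inequality involves a set of clients and a set of facilities. Galli, Letchford and Miller [17] obtained polynomial-time algorithms for the cases in which one of these sets is fixed. When neither is fixed, only heuristics are known.

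Two of the algorithms in [17] separate over a *larger* family than the one of interest. We call a family of valid inequalities a *tractable superclass* of $\mathcal H$ if it contains $\mathcal H$ and has an exact polynomial-time separation algorithm. A tractable superclass gives bounds at least as good as those from $\mathcal H$, and it can exist even when separation for $\mathcal H$ is $\mathcal{NP}$-hard. The natural question is therefore whether the $(p,q)$ inequalities have one.

We show that this question concerns integer programming as a whole, and that the answer is negative under either of two established hardness assumptions.

- The facet-defining $(p,q)$ inequalities simulate all Chvátal–Gomory cuts of an arbitrary bounded integer program that round by at most $1-1/K$, with overhead polynomial in $K$ (Theorem 1). Matching the $(p,q)$ bound in polynomial time is *equivalent* to matching the bound from these cuts for all such programs (Theorem 2).
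- A tractable superclass would solve the closest vector problem with gap $50d$, in the worst case. The SPLP instances that arise are metric, have small costs, and need at most *one* inequality to close their integrality gap (Theorem 3).
- If learning parity with low noise is hard, even the facet-defining $(p,2)$ inequalities have no tractable superclass (Theorem 4).
- The $(p,q)$ bound can be matched within a factor $1+1/K$ by a linear program of size $(mn)^{O(K)}$ (Theorem 5). Under either assumption, this cannot be done in time polynomial in the input and $K$.

The negative results apply to every polynomial-time method of computing lower bounds, whether or not it uses cutting planes.

Section 2 reviews earlier work and states the two assumptions. Section 3 contains the basic construction, and Section 4 the universality theorem. The hardness results are in Section 5 and the approximation scheme is in Section 6. Section 7 lists some open questions.

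We write $P(m,n)$ for the convex hull of the solutions of (2)–(4), and $R(m,n)$ for the feasible region of the LP relaxation. The minimum costs over these polytopes are OPT and LP. The bound obtained by adding a family $\mathcal H$ to the relaxation is $\mathrm{LP}(\mathcal H)$. An instance is *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all $i,i',j,j'$. Sums of variables over an index set are written $x(E)$, $y(S)$ and so on. Multipliers are row vectors, and $\mathbf 1$ is an all-ones vector.

## 2 Literature Review

We cover only the material needed later. A fuller account of $P(m,n)$ can be found in [18].

### 2.1 Valid inequalities

For $m\ge2$, the polytope $P(m,n)$ has dimension $mn+m-n$ (see [8, 11]).

Let $1<q<p\le m$, where $q$ does not divide $p$. Choose a set $T$ of $p$ clients, a set $S$ of at least $\lceil p/q\rceil$ facilities, and a *block* $B_i\subset T$ of size $q$ for each $i\in S$. Put
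$$E=\{(i,j):i\in S,\ j\in B_i\},\qquad \bar E=(I\times T)\setminus E.$$
The *$(p,q)$ inequality* of [1] is $x(E)\le y(S)+p-\lceil p/q\rceil$. By (2), it can be written as

$$y(S)+x(\bar E)\ \ge\ \lceil p/q\rceil. \tag{5}$$

The circulant inequalities [9], the odd cycle inequalities [8, 11] and their replicated versions are special cases.

By a *$(p,q)$-facet* we mean an inequality (5) that has $p\equiv1\pmod q$ and defines a facet of $P(m,n)$. Let $\mathcal G$ be the family of all $(p,q)$-facets, and $\mathcal G_2$ the subfamily with $q=2$. The *aggregated mixed-integer rounding* (AMIR), *generalised $(p,q)$* and *generalised AMIR* families described in [17] all contain $\mathcal G$.

### 2.2 Separation

Odd cycle inequalities can be separated in polynomial time [7], and Aardal [1] gave a heuristic for (5). The draft [17] gives exact algorithms for the so-called 3-client inequalities (see also [16]), and for the $(p,q)$ and AMIR families with $T$ fixed. It also obtains tractable superclasses of the AMIR inequalities with $S$ fixed and of the replicated circulant inequalities. Both rest on disjunctive arguments of the kind developed in [3, 20].

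### 2.3 Chvátal–Gomory cuts

Let $Q$ be a non-empty polytope, $a$ an integer vector and $\delta$ an integer. We call
$$\delta+1-\max\{av:v\in Q\}$$
the *margin* of the inequality $av\le\delta$. The inequality is a *Chvátal–Gomory* (CG) cut if its margin is positive. Thus a cut has margin at least $1/K$ when it is obtained by rounding down by at most $1-1/K$. This holds, for example, for every cut derived from an integer system using multipliers with a common denominator at most $K$. We let $Q[K]$ be the set of points of $Q$ that satisfy all cuts of margin at least $1/K$.

Separating CG cuts is $\mathcal{NP}$-hard [13], as is separating $\{0,\frac12\}$-cuts [7]. These results do not exclude tractable superclasses. Indeed, integer feasibility for polytopes of Chvátal rank one is in $\mathcal{NP}\cap\text{co-}\mathcal{NP}$, as Boyd and Pulleyblank observed (see [10]).

The work closest to ours is that of Del Pia [12]. He proved that 0/1 programming over polytopes of rank one is as hard as lattice problems, and gave an average-case version with small coefficients. As in his work, our lattice reduction obtains cuts from short dual vectors. His results concern the full family of CG cuts, however, and leave open the possibility that a particular combinatorial subfamily has a tractable superclass.

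On the positive side, the CG bound can be approximated to any fixed accuracy for set covering [6, 15] and for packing problems (see [14]).

### 2.4 Two hardness assumptions

An instance of $\mathrm{GapCVP}_\gamma$ consists of a non-singular matrix $B\in\mathbb Z^{d\times d}$, a vector $t\in\mathbb Z^d$ and a rational $r>0$. Let $\mathcal L=B\mathbb Z^d$. The instance is *close* if the Euclidean distance from $t$ to $\mathcal L$ is at most $r$, and *far* if it exceeds $\gamma r$. The task is to tell these cases apart. To our knowledge, polynomial-time algorithms are available only for nearly exponential $\gamma$. See [21] for background.

**Assumption 1.** $\mathrm{GapCVP}_{50d}$ has no deterministic polynomial-time algorithm.

The second assumption concerns *learning parity with noise*, at the noise level $\Theta(d^{-1/2})$ used in the cryptosystem of Alekhnovich [2]. Put $d_0=\lceil\sqrt d\,\rceil$ and $\mu=1/(10d_0)$. A *noise vector* has independent binary entries, each equal to 1 with probability $\mu$. A quantity is *negligible* if it is $d^{-\omega(1)}$.

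**Assumption 2.** Let $G\in\mathbb F_2^{3d\times d}$ and $s\in\mathbb F_2^d$ be uniform, and let $e$ be a noise vector. No randomised polynomial-time algorithm distinguishes $(G,Gs+e)$ from a uniformly random pair with non-negligible advantage.

## 3 Modular Cuts as Facets

A *binary system* is a system of equations $Cz=b$ with integer data. Its *binary solutions* have all coordinates in $\{0,1\}$, and its *fractional solutions* have all coordinates in $[0,1]$. Its *size* $\sigma$ is the number of variables and equations plus the sum of the absolute values of the entries of $C$ and $b$. Thus size is measured in unary.

Given $q\ge2$, let $[\cdot]$ denote the residue modulo $q$ in $\{0,\ldots,q-1\}$, taken componentwise. For each integer vector $u$, all binary solutions satisfy the *mod-$q$ cut*

$$[uC]\,z\ \ge\ [ub], \tag{6}$$

since the left-hand side is a non-negative integer congruent to the right-hand side. This is Gomory's fractional cut for the multipliers $u/q$.

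In this section we build one SPLP instance in which every non-trivial cut (6) appears as a $(p,q)$-facet.

### 3.1 Completing an inequality to a facet

We first show that polynomially many extra facilities suffice to make an inequality facet-defining. Property (∗) below is in the spirit of the maximality conditions of Cho *et al.* [8].

**Lemma 1** *Let $T$ be a set of $p=kq+1$ clients, where $k\ge13$ and $q\ge2$. Suppose that blocks are given for a non-empty set $S_0$ of facilities, and let $Z$ be a set of more than $|S_0|p^4$ other facilities. Then blocks can be given to some members of $Z$ so that (5) is a $(p,q)$-facet.*

**Proof.** For each $i\in S_0$, choose a linear order of $T$ in which $B_i$ is an interval. In each order, take all $q$-sets that are unions of at most two intervals, and make each the block of a new facility from $Z$. There are at most $p^4$ such sets per order. Hence some facility $i_0$ remains outside the resulting set $S$. We claim:

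(∗) *If $i\in S$ and $t\in T\setminus B_i$, then there are $k$ facilities in $S$, including $i$, whose blocks partition $T\setminus\{t\}$.*

In one of the orders, $T\setminus(B_i\cup\{t\})$ consists of at most four intervals, of total size $(k-1)q\ge12q$. The longest has size at least $3q$. Cut each of the others into intervals of size $q$ and a remainder. Complete each non-empty remainder to size $q$ with a piece from the end of the longest interval. What is left of the longest interval has size divisible by $q$, and can be cut into intervals of size $q$. This proves (∗).

Every $t\in T$ lies outside some block and inside another. In particular $|S|\ge k+1$, and clearly $p\le m$.

Given a partition as in (∗), define a *basic solution for $t$* as follows. Open the $k$ facilities and $i_0$. Serve $T\setminus\{t\}$ according to the partition, and serve all other clients from $i_0$. This solution is tight for (5).

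Suppose that $\sum a_{ij}x_{ij}+\sum b_iy_i$ is constant on the tight solutions. Using (2), we may assume that $a_{i_0j}=0$ for all $j$. Each of the following changes preserves tightness.

1. Let $i\notin S\cup\{i_0\}$. In a basic solution for any $t$, open $i$, and then move $t$ or a client outside $T$ to it. This gives $b_i=0$ and $a_{ij}=0$ for all $j$.
2. Let $i\in S$ and $j\notin B_i$. Take a basic solution using $i$, with $t=j$ if $j\in T$, and move $j$ to $i$. This gives $a_{ij}=0$. Moving all clients of $i_0$ to $i$ and closing $i_0$ then gives $b_{i_0}=0$.
3. Let $i\in S$ and $t\in B_i$. In a basic solution for $t$, facility $i$ is closed. Open it and move $t$ to it. This gives $a_{it}=-b_i$.
4. Let $B_i\ne B_{i'}$ share a client $j$. Choose $t\in B_i\setminus B_{i'}$ and a basic solution for $t$ that uses $i'$. Make change 3, and then move $j$ from $i'$ to $i$. This gives $b_i=b_{i'}$.

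In a fixed order, consecutive intervals of size $q$ intersect, and every block meets such an interval different from itself. So $b_i$ is constant on $S$, and our linear function is a multiple of $y(S)-x(E)$. Finally, (5) is strict when all facilities are open and all clients use $i_0$. It therefore defines a facet. □

### 3.2 Reduction to set partitioning

The next lemma removes the coefficients from a binary system without losing any mod-$q$ cuts.

**Lemma 2** *Let $Cz=b$ have size $\sigma$ and possess a fractional solution. In time polynomial in $\sigma$ one can construct a system $A\xi=\mathbf 1$, where $A$ is a 0/1 matrix and $\xi$ extends $z$, and an integer matrix $U$, such that:*

*(a) $UA=(C,0)$, $U\mathbf 1=b$, and each row of $U$ has $\ell_1$-norm at most $3\sigma$;*

*(b) every fractional or binary solution of $Cz=b$ extends to a solution of $A\xi=\mathbf 1$ of the same kind.*

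**Proof.** Introduce a complement $\bar z_s$ and a row $z_s+\bar z_s=1$ for each variable. Consider equation $\ell$. For each negative coefficient $C_{\ell s}$, add $|C_{\ell s}|$ times the row $z_s+\bar z_s=1$. The equation becomes
$$\sum_{o\in O}\lambda_o=|O|-h,$$
where each $\lambda_o$ is a variable or its complement, repetitions are allowed, and $|O|=\sum_s|C_{\ell s}|$. Since there is a fractional solution, $0\le h\le|O|$. Introduce new variables $w_{og}$ and the rows
$$\lambda_o+\sum_{g=1}^h w_{og}=1\quad(o\in O),\qquad \sum_{o\in O}w_{og}=1\quad(g=1,\ldots,h).$$

Adding the rows of the first kind and subtracting those of the second recovers the rewritten equation. Subtracting the complement rows again gives (a).

For a fractional solution, set $w_{og}=(1-\lambda_o)/h$. (If $h=0$, all $\lambda_o$ already equal 1.) For a binary solution, match the $h$ indices with $\lambda_o=0$ to the $h$ values of $g$. □

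### 3.3 The embedding

We can now present the basic construction.

**Proposition 1** *Let $Cz=b$ have size $\sigma$ and possess a fractional solution, and let $q\ge2$. In time polynomial in $\sigma$ and $q$ one can construct a metric SPLP instance and an integer $\kappa$, with all numbers in unary, and identify $z$ with a subvector of $y$, so that the following holds. Write the cost of a point of $R(m,n)$ as $2n+\eta$.*

*(a) We have $\eta\ge0$. The face $F=\{\eta=0\}$ projects onto the fractional solutions of $Cz=b$, and its integer points project onto the binary solutions.*

*(b) Every point of $R(m,n)$ satisfies $\|Cz-b\|_\infty\le\kappa\eta$.*

*(c) For each integer vector $u$ with $[ub]\ne0$, there is a $(p,q)$-facet that is equivalent to (6) on $F$, and that implies $[uC]z\ge[ub]-\kappa\eta$ on $R(m,n)$.*

**Proof.** Take $A$ and $U$ from Lemma 2, and let $A$ have $M$ rows and $N$ columns.

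*The instance.* Create facilities $(s,\ell,+)$ and $(s,\ell,-)$ for $1\le s\le N$ and $0\le\ell\le M$, together with 14 *anchor* facilities. Call all of these *active*, and let $m_0$ be their number.

Each client $j$ has a set $\Gamma(j)$ of *neighbouring* facilities. Clients come in groups of $q$ with the same neighbours:

- a *row group* for each $1\le\ell\le M$, with neighbours $\{(s,\ell,+):A_{\ell s}=1\}$;
- a *link group* $(s,\ell,\ell')$ for each $s$ and all $0\le\ell,\ell'\le M$, with neighbours $(s,\ell,+)$ and $(s,\ell',-)$;
- an *anchor group* for each anchor, with that anchor as its only neighbour.

Finally, add a set $Z$ of $m_0n^4+1$ further facilities.

Set $c_{ij}=1$ if $i\in\Gamma(j)$, and $c_{ij}=3$ otherwise. These costs are metric. The opening cost of an active facility is its number of neighbouring clients. Each facility in $Z$ has opening cost 1. By (2),
$$\eta=y(Z)+\sum_{j\in J}\eta_j,\qquad\text{where}\quad \eta_j=\sum_{i\in\Gamma(j)}(y_i-x_{ij})+\sum_{i\notin\Gamma(j)}x_{ij}\ \ge0.$$

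*Parts (a) and (b).* Constraint (2) also gives $|y(\Gamma(j))-1|\le\eta_j$. Put $\xi_s=y(s,0,+)$. Comparing clients in the link groups $(s,\ell,0)$ and $(s,0,0)$ shows that $|y(s,\ell,+)-\xi_s|\le\eta$. The row groups then give $\|A\xi-\mathbf 1\|_\infty\le(N+1)\eta$. Multiplying by $U$ proves (b), with $\kappa=\max\{q,3\sigma(N+1)\}$. In particular, $Cz=b$ on $F$.

Conversely, take a fractional solution $\xi$ of $A\xi=\mathbf 1$. Set $y(s,\ell,+)=\xi_s$ and $y(s,\ell,-)=1-\xi_s$, open the anchors and close $Z$. Set $x_{ij}=y_i$ for $i\in\Gamma(j)$, and $x_{ij}=0$ otherwise. This point lies in $F$, and is integral if $\xi$ is. With Lemma 2(b), this proves (a).

*Part (c).* Put $\rho=[ub]$, $r=([uC],0)$ and $\lambda=[-uU]$. Then $\lambda A\equiv-r$ and $\lambda\mathbf 1\equiv-\rho$ modulo $q$. We build $T$ in three steps.

First, take $\lambda_\ell$ clients from row group $\ell$.

Second, for each column $s$, form a list that contains $q-r_s$ copies of the index 0, and $q-\lambda_\ell A_{\ell s}$ copies of each index $\ell\ge1$. Its length is divisible by $q$ and is at most $q(M+1)$. Divide it into batches of size $q$, numbered $0,1,\ldots$. For each occurrence of $\ell$ in batch $\ell'$, take a new client from the link group $(s,\ell,\ell')$. At most $q$ clients are needed from any group.

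Third, take all clients of the first 13 anchor groups, and $\rho+1\le q$ clients from the group of the last anchor $i^*$.

Now $p=|T|$ has the form $kq+1$, with $k\ge13$. Facility $(s,0,+)$ has $q-r_s$ neighbours in $T$, and $i^*$ has $\rho+1$. Every other active facility has either $q$ or none.

Let $S_0$ consist of the facilities with a neighbour in $T$. For $i\in S_0$, let $B_i$ consist of those neighbours, padded to size $q$ with arbitrary clients of $T$. Lemma 1 extends $S_0$ to a set $S\subseteq S_0\cup Z$ that gives a $(p,q)$-facet.

Counting neighbours gives
$$q\,y(S_0)=\sum_{j\in T}y(\Gamma(j))+r\xi+(q-1-\rho)\,y_{i^*}.$$
Since $q\lceil p/q\rceil=p+q-1$, the slack of (5), multiplied by $q$, equals
$$(r\xi-\rho)+(q-1-\rho)(y_{i^*}-1)+\sum_{j\in T}\bigl(y(\Gamma(j))-1\bigr)+q\,x(\bar E)+q\,y(S\cap Z).$$
The first term is $[uC]z-[ub]$, and the second is non-positive. Every pair $(i,j)\in\bar E$ has $i\notin\Gamma(j)$, so the last three terms add up to at most $q\eta$. On $F$, all terms but the first vanish. This proves (c). □

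We stress that the instance does not depend on $u$. It can be built without knowing which cuts will be useful.

## 4 Universality of the $(p,q)$ Inequalities

We now pass to general integer programs, in which coefficients may be exponentially large and multipliers may have arbitrary denominators.

### 4.1 Simulating Chvátal–Gomory cuts

Call a binary system *complemented* if its variables are divided into pairs $z_s,\bar z_s$, and each equation $z_s+\bar z_s=1$ is present. Let $\iota$ be the indicator vector of these equations. Then $\iota C=\mathbf 1$ and $1\le\iota b=\|\iota\|_1\le\sigma/2$.

We will need two lemmas. The first is the usual device of adding with carries.

**Lemma 3** *Given a binary system with coefficients encoded in binary, one can construct in polynomial time a complemented system of polynomial size, on a larger set of variables, such that each old equation is an integer combination of the new ones. Every old fractional or binary solution extends to a new solution of the same kind.*

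**Proof.** Let there be $N$ variables. Expand the absolute values of the coefficients in base two. This writes an equation as $\sum_{h=0}^{H-1}2^ht_h(z)=0$, where each $t_h$ is an affine function with coefficients and constant term in $\{0,\pm1\}$. Replace it by
$$t_h(z)+k_h-2k_{h+1}=0\qquad(h=0,\ldots,H-1).$$
Here $k_0=k_H=0$, and each other $k_h$ stands for a sum of $2N+2$ new variables minus $N+1$. The multipliers $2^h$ recover the old equation.

Given an old solution, put
$$k_h=\sum_{g<h}2^{g-h}t_g(z)=-\sum_{g\ge h}2^{g-h}t_g(z).$$
The first expression shows that $|k_h|\le N+1$. The second shows that $k_h$ is an integer when $z$ is binary. So the solution extends. Finally, give every variable a complement. □

**Lemma 4** *Let $Cz=b$ be complemented and of size $\sigma$. Suppose that a real vector $\lambda$ satisfies*
$$\lambda C=a+\beta,\qquad \lambda b=\delta+\beta_0,$$
*where $a$ and $\delta$ are integral, $\beta\ge0$ and $0<\beta_0\le1-1/K$. Then, for each integer $q>K\sigma^2$, there is a mod-$q$ cut with*
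$$[uC]\le q\beta+2\sigma\mathbf 1,\qquad [ub]\ge q\beta_0,$$
*such that every fractional solution satisfying the cut has $az\le\delta$.*

**Proof.** Take $u=\lfloor q\lambda\rfloor+\sigma\iota$. Rounding $q\lambda$ changes its product with $b$, or with any column of $C$, by at most $\sigma$. Hence
$$q\beta\le uC-qa\le q\beta+2\sigma\mathbf 1,\qquad q\beta_0\le ub-q\delta\le q\beta_0+\sigma^2<q.$$
It follows that $[uC]\le uC-qa$ and $[ub]=ub-q\delta$. The cut therefore implies $(uC-qa)z\ge ub-q\delta$, which reduces to $az\le\delta$. □

Now we can state the universality theorem.

**Theorem 1** *Let $Q=\{v\ge0:Dv\le g\}$ be a non-empty polytope with integer data, and let $K$ be a positive integer. In time polynomial in $K$ and the encoding length of $(D,g)$, one can compute integers $m,n,q$, a face $F$ of $R(m,n)$ and a linear map $\varphi$ such that:*

*(a) $\varphi$ maps $F$ onto $Q$, and the integer points of $F$ onto those of $Q$;*

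*(b) for every CG cut $av\le\delta$ of margin at least $1/K$ that is not already valid for $Q$, there is one $(p,q)$-facet that implies $a\varphi(x,y)\le\delta$ on $F$.*

**Proof.** Add slack variables. Compute a polynomially bounded $H$ such that all variables and slacks are at most $2^H-1$ on $Q$, and write each of them with $H$ bits. Apply Lemma 3 to obtain a complemented system $Cz=b$ of size $\sigma$. The vector $v$ is an integer linear function $v(z)$. It maps the fractional solutions onto $Q$, and the binary solutions onto the integer points of $Q$.

Apply Proposition 1 with $q=K\sigma^2+1$, and set $\varphi(x,y)=v(z)$. This gives (a).

For (b), write $av(z)=\hat az$, where $\hat a$ is integral. The maximum of $\hat az$ subject to $Cz=b$ and $z\ge0$ is $\delta+\beta_0$, with $0<\beta_0\le1-1/K$. By LP duality, there is a $\lambda$ with $\lambda C\ge\hat a$ and $\lambda b=\delta+\beta_0$. Lemma 4 gives a mod-$q$ cut, with positive right-hand side, that implies $\hat az\le\delta$. Proposition 1(c) turns it into a $(p,q)$-facet. □

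### 4.2 Superclasses and lower bounds

Let $\mathcal H$ be a family of $(p,q)$ inequalities. An algorithm *matches* $\mathcal H$ if, on every metric instance, it returns a number between $\mathrm{LP}(\mathcal H)$ and OPT.

Put $\nu=mn+m$. The relaxation strengthened by $\mathcal H$ has coefficients in $\{0,\pm1\}$ and integer right-hand sides. By Cramer's rule, the coordinates of each of its vertices have a common denominator at most $\nu!$.

We will use the central-cut ellipsoid method [19, Theorem 3.2.1]. Its input is a separation oracle for a closed convex set in a given ball, and a rational $\varepsilon'>0$. In oracle-polynomial time, it finds either a point within distance $\varepsilon'$ of the set, or an ellipsoid of volume at most $\varepsilon'$ that contains the set.

**Lemma 5** *If $\mathcal H$ has a tractable superclass, then some polynomial-time algorithm matches $\mathcal H$.*

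**Proof.** We may assume that $m\ge2$ and that the cost is not constant on $P(m,n)$. Eliminate the variables $x_{1j}$ using (2). Then $P(m,n)$ becomes a full-dimensional 0/1 polytope, so its volume is at least $1/\nu!$.

Let $\Omega$ be the sum of all costs, and let $\varepsilon=1/(2\cdot\nu!)$. For an integer $\theta$, let $X_\theta$ be the set of points of $R(m,n)$ that satisfy the superclass and cost at most $\theta+\varepsilon$.

If $\mathrm{OPT}\le\theta$, then $X_\theta$ contains the copy of $P(m,n)$ obtained by shrinking it by the factor $\varepsilon/\Omega$ about an optimal vertex. Its volume is then at least $(\varepsilon/\Omega)^\nu/\nu!$. If $\mathrm{LP}(\mathcal H)>\theta$, the bound on denominators shows that $X_\theta$ is empty. The ellipsoid method thus gives a polynomial-time test that accepts $\theta$ in the first case and rejects it in the second.

The test rejects $-1$ and accepts $\Omega$. Binary search finds an accepted $\theta$ for which $\theta-1$ is rejected. Then $\mathrm{LP}(\mathcal H)\le\theta\le\mathrm{OPT}$. □

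**Theorem 2** *The following statements are equivalent. Both hold if $\mathcal G$ has a tractable superclass.*

*(A) Some polynomial-time algorithm matches $\mathcal G$.*

*(B) Given $Q$ and $K$ as in Theorem 1, and an integer linear objective, one can compute a value between its minimum over $Q[K]$ and its minimum over the integer points of $Q$, in time polynomial in $K$ and the input length. (An empty minimum is $+\infty$.)*

**Proof.** On $R(m,n)$ we have $p=x(E)+x(\bar E)\le q\,y(S)+x(\bar E)$. So the left-hand side of (5) is at least $p/q$, and (5) is a CG cut of margin at least $1/q$. Taking $K=n$ shows that (B) implies (A).

Now assume (A), and take the instance constructed in Theorem 1. Using complements, write the objective on $F$ as $o_0+oz$, where $o$ is a non-negative integer vector. Put $\Omega=\|o\|_1$ and $\Lambda=(\Omega+1)\nu!$. Multiply all costs by $\Lambda$, and add $o$ to the appropriate opening costs. The cost becomes $2n\Lambda+\Lambda\eta+oz$. Let the algorithm in (A) return $2n\Lambda+\ell$.

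If $Q$ has an integer point, then $\ell\le\Omega$, and $o_0+\ell$ is at most the integer minimum. So, if $\ell>\Omega$, we may return $+\infty$.

Otherwise, an optimal vertex for $\mathrm{LP}(\mathcal G)$ satisfies $\Lambda\eta+oz\le\ell\le\Omega$. Hence $\eta<1/\nu!$, which forces $\eta=0$. By Theorem 1, the image of this vertex lies in $Q[K]$, and its objective value is at most $o_0+\ell$. We may therefore return $o_0+\ell$.

The assertion about superclasses follows from Lemma 5. □

## 5 Two Hardness Results

In this section we construct instances for which $(p,q)$-facets close the entire integrality gap, but any improvement on the LP bound is conditionally hard.

### 5.1 From certificates to instances

A *mod-$q$ certificate* for $Cz=b$ consists of integer vectors $u^1,\ldots,u^t$, numbers $\alpha_1,\ldots,\alpha_t\ge0$ and a real vector $\omega$, such that
$$\sum_h\alpha_h[u^hC]\le\omega C,\qquad \sum_h\alpha_h[u^hb]\ge\omega b+1.$$
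By (6), it proves that there is no binary solution. Its *length* is $t$, and its *weight* is $\|\alpha\|_1+\|\omega\|_1$.

**Proposition 2** *Let $Cz=b$ have size $\sigma$ and possess a fractional solution. Given integers $q\ge2$ and $W\ge1$, one can construct a metric SPLP instance and an integer $\theta$, with all numbers in unary, in time polynomial in $\sigma$, $q$ and $W$, such that:*

*(a) $\mathrm{LP}=\theta$ and $\mathrm{OPT}\le\theta+1$;*

*(b) if the system has a binary solution, then $\mathrm{OPT}=\theta$;*

*(c) if it has a mod-$q$ certificate of length $t$ and weight at most $W$, then some set of at most $t$ $(p,q)$-facets raises the LP bound to $\theta+1$.*

**Proof.** Apply Proposition 1 to the system $Cz+bz_0=b$, where $z_0$ is a new variable. Multiply all costs by $W\kappa$, and add 1 to the opening cost of the facility corresponding to $z_0$. With $\theta=2nW\kappa$, the cost is
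$$\theta+W\kappa\eta+z_0.$$
Solutions of $Cz=b$ extend with $z_0=0$, and $(z,z_0)=(0,1)$ is always a binary solution. This proves (a) and (b).

For (c), discard any $u^h$ with $[u^hb]=0$, which leaves a certificate. Add the facets associated with the remaining $u^h$. They imply
$$[u^hC]z\ge(1-z_0)[u^hb]-\kappa\eta.$$
Using Proposition 1(b) in the last step, we obtain
$$(1-z_0)(\omega b+1)\ \le\ \omega Cz+\|\alpha\|_1\kappa\eta\ \le\ (1-z_0)\,\omega b+W\kappa\eta.$$
Hence $W\kappa\eta+z_0\ge1$. □

### 5.2 Worst-case hardness from lattices

Let $\mathcal L^*$ be the dual lattice, consisting of the vectors whose inner product with every member of $\mathcal L$ is an integer. We need a transference result due, in essence, to Banaszczyk [5]. We include the derivation to fix the constants.

**Lemma 6** *Let $d\ge2$, and suppose that the distance from $t$ to $\mathcal L$ exceeds $R>0$. Then some $w\in\mathcal L^*$ has $\|w\|\le d/R$ and is such that the fractional part of $w\cdot t$ lies in $[1/6,1/2]$.*

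**Proof.** Scale so that $R=\sqrt d$, and put $\Phi(X)=\sum_{v\in X}e^{-\pi\|v\|^2}$. By [5, Lemma 1.5], for any lattice $\mathcal M$, the points of norm greater than $\sqrt d$ in any translate of $\mathcal M$ have total weight at most
$$2\bigl(\sqrt{2\pi e}\,e^{-\pi}\bigr)^d\,\Phi(\mathcal M)\le0.08\,\Phi(\mathcal M).$$
Poisson summation gives
$$\frac{\Phi(\mathcal L-t)}{\Phi(\mathcal L)}=\frac1{\Phi(\mathcal L^*)}\sum_{w\in\mathcal L^*}e^{-\pi\|w\|^2}\cos(2\pi\,w\cdot t).$$
The left-hand side is at most $0.08$. If $w\cdot t$ were within $1/6$ of an integer whenever $\|w\|\le\sqrt d$, the right-hand side would be at least $0.92/2-0.08=0.38$. So some such $w$ fails this condition, and either $w$ or $-w$ is as required. □

**Theorem 3** *There is a deterministic polynomial-time reduction from $\mathrm{GapCVP}_{50d}$ to metric SPLP instances with costs in unary, with the following properties. For a close instance, $\mathrm{OPT}=\mathrm{LP}$. For a far instance, $\mathrm{OPT}=\mathrm{LP}+1$, and a single $(p,q)$-facet raises the LP bound to* OPT.

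**Proof.** We may assume that $d\ge2$ and, after scaling, that $r\ge d$. Choose a power of two $\Delta$ with $r/(2\sqrt d)<\Delta\le r/\sqrt d$. By Cramer's rule, we can compute a polynomially bounded $H$ such that $\|Bv-t\|\le r$ implies $\|v\|_\infty\le2^H-1$ for real $v$.

Introduce variables $v_{jh}$, $g_{jk}$, $e_{jh}$ and $s_h$, and use the abbreviations
$$v_j=\sum_{h=0}^H2^hv_{jh}-2^H,\qquad e_j=\Delta\sum_{k=-3d}^{3d}k\,g_{jk}+\sum_{h\ge0:\,2^h<\Delta}2^he_{jh}$$
for $j=1,\ldots,d$. Consider the binary system

$$Bv+e=t, \tag{7}$$
$$\sum_kg_{jk}=1\qquad(j=1,\ldots,d), \tag{8}$$
$$\sum_{j,k}k^2g_{jk}+\sum_{h=1}^{9d}s_h=9d. \tag{9}$$

It has a fractional solution with $v=B^{-1}t$ and $e=0$. Apply Lemma 3, and retain (8) and (9) as additional equations. Call the result $Cz=b$, and let $\sigma$ be its size. Apply Proposition 2 with $q=100\sigma^2$ and $W=4$.

Suppose first that the instance is close. Take an integer vector $v$ such that $e=t-Bv$ has norm at most $r$. The vector with entries $\lfloor e_j/\Delta\rfloor$ has norm at most $r/\Delta+\sqrt d\le3\sqrt d$. So (7)–(9) have a binary solution, and $\mathrm{OPT}=\mathrm{LP}$.

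Now suppose that the instance is far. It suffices to find a certificate of length one and weight at most 4. Lemma 6 gives $w\in\mathcal L^*$ with $\|\Delta w\|\le1/(50\sqrt d)$, such that $w\cdot t$ has fractional part $\tau\in[1/6,1/2]$. Since $w^TB$ is integral, combining the equations (7) with the multipliers $w$ gives

$$(a+\chi)z=\delta+\tau, \tag{10}$$

where $a$ and $\delta$ are integral and $\chi z=w\cdot e$. By Lemma 3, this is a real combination of the equations $Cz=b$.

To compensate for negative entries of $\chi$, put $\gamma=1/(300d)$ and define multipliers $\omega^0\ge0$ as follows:

- $\gamma$ for equation (9);
- $(\Delta w_j)^2/(4\gamma)$ for the $j$th equation (8);
- $2^h|w_j|$ for the equation $e_{jh}+\bar e_{jh}=1$.

All other multipliers are zero. Put $\psi=\omega^0C$ and $\psi_0=\omega^0b$. Since $|\Delta w_jk|\le\gamma k^2+(\Delta w_j)^2/(4\gamma)$, we have $|\chi|\le\psi$ componentwise. Moreover,
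$$\|\omega^0\|_1\le\psi_0\le9d\gamma+\frac{\|\Delta w\|^2}{4\gamma}+\|\Delta w\|_1\le0.03+0.03+0.02=0.08.$$

Add the equation $\psi z=\psi_0$ to (10). Lemma 4 now applies, with $\beta=\chi+\psi$, $\beta_0=\tau+\psi_0$ and $K=3$. It yields $u$ with
$$[uC]\le2q\psi+2\sigma\mathbf 1,\qquad [ub]\ge q\,(1/6+\psi_0).$$
Take $\alpha=20/q$ and $\omega=40\omega^0+(40\sigma/q)\iota$. Then $\alpha[uC]\le\omega C$, and
$$\alpha[ub]-\omega b\ \ge\ \frac{20}6-20\psi_0-0.2\ >\ 1.$$
The weight is at most $20/q+3.2+0.2\le4$. □

### 5.3 Hardness for $q=2$

In Theorem 3, the value of $q$ grows with the instance. When $q=2$, each block is an edge on $T$, and (5) resembles a blossom inequality for edge covers. One might hope that matching techniques could handle this case. Under Assumption 2, they cannot. The method of hiding sparse parity checks in the following proof is due to Alekhnovich [2].

**Theorem 4** *There is a randomised algorithm, polynomial in $d$, that generates metric SPLP instances with costs in unary and has the following properties.*

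*(a) Except with negligible probability, $\mathrm{OPT}=\mathrm{LP}+1$, and some set of at most $d$ members of $\mathcal G_2$ raises the LP bound to* OPT.

*(b) Suppose that Assumption 2 holds. Any randomised polynomial-time algorithm whose output never exceeds* OPT *returns at most* LP *on these instances, except with negligible probability.*

**Proof.** Let $d$ be large. Given $G\in\{0,1\}^{3d\times d}$ and $t\in\{0,1\}^{3d}$, consider the binary system

$$\sum_{k=1}^dG_{\ell k}s_k+e_\ell-2\sum_{h=1}^dw_{\ell h}=-t_\ell\qquad(\ell=1,\ldots,3d), \tag{11}$$
$$\sum_{\ell=1}^{3d}e_\ell+\sum_{h=1}^{d_0}a_h=d_0. \tag{12}$$

It has the fractional solution in which $w_{\ell1}=t_\ell/2$, $a=\mathbf 1$ and all other variables vanish. Let $\mathcal I(G,t)$ be the instance given by Proposition 2, with $q=2$ and $W=5d_0+1$.

The generator chooses a uniform $G_1\in\mathbb F_2^{2d\times d}$, a uniform $t$, and a $d\times2d$ matrix $H$ whose rows are independent noise vectors. It forms $G$ by placing $HG_1$, computed over $\mathbb F_2$, below $G_1$. It outputs $\mathcal I(G,t)$.

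*Part (a).* Let $u^1,\ldots,u^d$ be the rows of $(H\mid\mathrm{Id})$. They are linearly independent and satisfy $u^hG=0$ over $\mathbb F_2$. Using $u^h$ as multipliers for (11) therefore gives the mod-2 cut $u^he\ge[u^ht]$, and the right-hand sides are independent fair bits.

By Chernoff bounds, the following two events hold with probability $1-e^{-\Omega(\sqrt d)}$. At least $0.4d$ of the right-hand sides equal 1, and each column of $(H\mid\mathrm{Id})$ contains at most $2\mu d$ ones.

Give each cut the multiplier $\alpha_h=1/(2\mu d)$, and let $\omega$ be the unit vector for (12). In the combined cut, each $e_\ell$ has coefficient at most 1, and the right-hand side is at least $0.2/\mu=2d_0\ge d_0+1$. This is a certificate of length $d$ and weight $5d_0+1$. Proposition 2 gives (a).

*Part (b).* We first show that $(G_1,hG_1)$, for a noise row vector $h$, is indistinguishable from uniform.

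Take a challenge for Assumption 2, and keep its first $2d$ rows, say $(G',t')$. Except with probability at most $2^{-d}$, the matrix $G'$ has rank $d$. Let the columns of $G_1$ be a uniformly random basis of $\{v:v^TG'=0\}$. By symmetry, $G_1$ is uniform among matrices of rank $d$, and so is within statistical distance $2^{-d}$ of uniform. If $t'=G's+e$, then $(t')^TG_1=e^TG_1$, with $e$ independent of $G_1$. If $t'$ is uniform, then so is $(t')^TG_1$. This proves the claim.

Replacing the $d$ rows of $HG_1$ by uniform rows, one at a time, shows that the generated pair $(G,t)$ is indistinguishable from uniform. By Assumption 2 again, it is indistinguishable from $(G,Gs+e)$ with $G$ uniform.

For this last distribution, $e$ has expected weight at most $0.3d_0$. Except with negligible probability, its weight is at most $d_0$. Then (11)–(12) have a binary solution, and $\mathrm{OPT}=\mathrm{LP}$. A valid lower bound therefore exceeds LP only with negligible probability. Whether it exceeds LP can be tested in polynomial time, so the same must hold for the generated instances. □

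Combining these theorems with Lemma 5 answers the question posed in the introduction.

**Corollary 1** *Under Assumption 1, $\mathcal G$ has no tractable superclass. Under Assumption 2, $\mathcal G_2$ has none. Under either assumption, there is thus no exact polynomial-time separation algorithm for the $(p,q)$, AMIR, generalised $(p,q)$ or generalised AMIR inequalities, or for any family of valid inequalities containing one of these families.*

We remark that there is a reason for using assumptions stronger than $\mathcal P\ne\mathcal{NP}$. The statement $\mathrm{OPT}\le\theta$ is certified by a solution. The statement $\mathrm{LP}(\mathcal G)>\theta$ yields a certificate that $\mathrm{OPT}>\theta$, consisting of at most $mn+m$ inequalities (5). Distinguishing these two cases therefore cannot be $\mathcal{NP}$-hard under many-one reductions, unless $\mathcal{NP}=\text{co-}\mathcal{NP}$.

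## 6 Approximation via Disjunctive Arguments

The integrality gaps in Section 5 are small relative to the total cost. We now show that this is unavoidable. The argument adapts the approach of Bienstock and Zuckerberg [6] to set covering, with the induction used by Fiorini, Huynh and Weltge [15]. It iterates the multiple-choice disjunction applied in [17].

Let $R_0=R(m,n)$, and define
$$R_{h+1}=\bigcap_{j\in J}\operatorname{conv}\bigcup_{i\in I}\{(x,y)\in R_h:x_{ij}=1\}.$$
These polytopes are nested and contain $P(m,n)$. By the formulation of Balas [3] for the convex hull of a union, each step multiplies the size of an extended formulation by $O(mn)$.

**Lemma 7** *Let $S\subseteq I$ and $T\subseteq J$ be arbitrary, and allow blocks of size at most $q$. If $|T|>(h-1)q$, then $y(S)+x(\bar E)\ge h$ holds on $R_h$.*

**Proof.** The case $h=0$ is trivial. For $h\ge1$, choose $j\in T$. By convexity, it suffices to consider a point of $R_{h-1}$ with $x_{ij}=1$ for some $i$. Then $y_i=1$ too.

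If $(i,j)\in\bar E$, delete $j$ from $T$. Otherwise, delete $i$ from $S$ and $B_i$ from $T$. Restrict the remaining blocks to the new client set. In either case, at most $q$ clients are deleted, and the left-hand side falls by at least 1. Induction completes the proof. □

**Theorem 5** *Let $\mathcal H$ be the family of all $(p,q)$ inequalities, and let $K$ be a positive integer. For every SPLP instance, the minimum cost $\ell$ over $R_K$ satisfies*
$$\frac{\mathrm{LP}(\mathcal H)}{1+1/K}\ \le\ \ell\ \le\ \mathrm{OPT},$$
*and is the value of an explicit LP of size $(mn)^{O(K)}$. Under Assumption 1 or Assumption 2, no algorithm polynomial in the input length and $K$ always returns a number in this range.*

**Proof.** Let $(x,y)$ be optimal over $R_K$, and put $y'_i=\min\{1,(1+1/K)y_i\}$. Then $(x,y')$ lies in $R(m,n)$ and costs at most $(1+1/K)\ell$. We show that it satisfies every inequality (5).

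Suppose that $s$ facilities in $S$ have $y'_i=1$, and put $h=\lceil p/q\rceil-s$. We may assume that $h\ge1$. Delete these facilities and the clients in their blocks, obtaining $S'$, $T'$ and $\bar E'$. Then $|T'|>(h-1)q$, and it suffices to prove that $y'(S')+x(\bar E')\ge h$.

If $h\le K$, this follows from Lemma 7. If $h>K$, then (2) and (3) give
$$y(S')+x(\bar E')/q\ \ge\ |T'|/q\ >\ h-1.$$
Multiplying by $1+1/K\le q$ yields $y'(S')+x(\bar E')\ge(1+1/K)(h-1)\ge h$.

For the last assertion, take $K=\theta+1$ for the instances of Section 5. This is polynomially bounded. Whenever $\mathrm{LP}(\mathcal H)=\theta+1$, the returned number would exceed $\theta$. This would contradict Assumption 1 by Theorem 3, and Assumption 2 by Theorem 4. □

## 7 Conclusion

Despite their simple form, the facet-defining $(p,q)$ inequalities can express every CG cut of inverse-polynomial margin, for any bounded integer program. Under either of our assumptions, no enlargement of the family makes exact separation tractable. Some restriction, such as fixing $S$ or $T$ as in [17], or accepting a fixed relative error, is then necessary.

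Three questions remain. First, can the hardness for $q=2$ be based on a worst-case assumption? Second, does Theorem 2 extend to all CG cuts, including those of exponentially small margin? Third, our facets use many auxiliary facilities and an unrestricted pattern of blocks, whereas the replicated circulant pattern has a tractable superclass. It would be useful to know which patterns lie on each side of this boundary.
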